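# The Limits of Off-Chain Influence Proofness with Multiple Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

A transaction fee mechanism is *off-chain influence proof* if no side auction earns the miner more than following the protocol does. Ganesh, Thomas and Weinberg showed that when a block has $k$ identical slots and values are i.i.d. regular, a cryptographic $(k+1)$th-price auction has this property, is simple for users and the miner, and earns the optimal revenue.

We determine how far this result extends when a block has $d$ resources of capacity $k$ and a transaction may use one unit of each resource in an arbitrary subset. Among anonymous mechanisms with nonnegative fees and no minting beyond a fixed block reward, the best fraction of the optimal revenue that can be guaranteed over all markets and regular priors is **exactly $2/3$ for $d=2$, and $(1+o(1))\frac{\ln d}{d}$ as $d$ grows**. Both statements hold for every $k$.

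The impossibility uses only off-chain influence proofness and simplicity for users, which includes resistance to fake bids. For one specially constructed regular prior, it covers all randomized mechanisms, with any cryptography, burning and miner advice. For deterministic mechanisms, the exponential prior suffices. The matching mechanism splits the resources into the cycles of a random permutation (or occasionally leaves them unsplit) and runs a $(k+1)$th-price auction on each part.

## 1 Introduction

A blockchain sells its block space through a transaction fee mechanism (TFM). The sale is run by a miner who can censor bids, invent bids, and make offers outside the protocol. Ganesh, Thomas and Weinberg [GTW24] observed that this last power breaks Ethereum's EIP-1559, and proposed that a TFM should be *off-chain influence proof*.

They also showed that the requirement can be met at no cost in revenue. If bids are encrypted and the miner supplies a reserve price, the $(k+1)$th-price auction is simple for users and for the miner. It is also Myerson's optimal auction, so no side auction beats it. The property it gives up is strong collusion proofness.

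That analysis treats a block as $k$ identical slots. Real blocks have several limits, such as computation, data, and access to individual accounts, and different transactions draw on different limits. One could run Myerson's auction for these constraints, but a user can then lower his price by bidding on a resource he does not need. One could instead restrict the allowed blocks and let the miner choose the restriction, but she then prefers to choose it after collecting bids off-chain. Section 3.2 works through both failures.

In this paper, we show that every repair is expensive, and we compute the cost.

**The main result.** Suppose there are $d$ resources, each of capacity $k$. A transaction uses one unit of each resource in its *footprint*, which can be any nonempty subset of the resources. A *market* lists the users' footprints.

Consider TFMs that are on-chain simple and off-chain influence proof for every market and every i.i.d. regular prior. Let $\alpha^*(d,k)$ be the supremum of the fractions of Myerson's optimal revenue that such a TFM can guarantee. Throughout, TFMs are anonymous, charge nonnegative fees, and mint nothing beyond a fixed block reward. In this notation, [GTW24] proves $\alpha^*(1,k)=1$.

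**Theorem 1.1.** *For every $k\ge1$, we have $\alpha^*(2,k)=2/3$. For every $k\ge 1$ and $d\ge100$,*
$$\frac{\ln d-\ln\ln d-1}{d}\;\le\;\alpha^*(d,k)\;\le\;\frac{\ln d+6}{d}.$$

Ignoring the footprints and selling only $k$ slots already guarantees $1/d$. In the worst case, then, tracking $d$ resources separately gains only a factor of about $\ln d$, however large the block is. No form of collusion proofness is assumed.

**The impossibility.** Off-chain influence proofness forces a TFM to optimize over every outcome the miner could engineer. We show that resistance to a single fake bid then makes the *throughput* of the TFM submodular. Here the throughput of a set of footprints is the largest expected number of transactions with those footprints that a block can contain. Finally, we prove that no submodular function that respects the capacities approximates set packing better than $(\ln d+6)/d$.

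**The cycle auction.** The matching mechanism partitions the resources and runs the auction of [GTW24] within each part. Small parts serve many narrow transactions, while large parts are needed for wide ones. The cycles of a random permutation strike the right balance, including the leading constant. The miner's only input is still a reserve price.

**Results and Paper Structure.** Section 2 gives preliminaries.

- Sections 3 and 4 extend the model and definitions of [GTW24] to multiple resources.
- Section 5 analyzes the cycle auction (Theorems 5.2 and 5.4).
- Section 6 proves the impossibility (Theorem 6.6), for all randomized TFMs under one regular prior and for deterministic TFMs under the exponential prior.

Appendix A constructs that prior and proves the lemma needed for the deterministic case.

### 1.1 Related work

**Transaction Fee Mechanism Design.** Roughgarden [Rou21] formulated the standard incentive requirements. Chung and Shi [CS23] proved them incompatible for finite blocks, and Shi, Chung and Wu [SCW23] brought in cryptography.

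The closest work to ours is [GTW24] and its sequel [GTW25]. The sequel characterizes off-chain influence proof TFMs as those that maximize virtual welfare minus burn over their range, and studies which of them can avoid cryptography. Our Lemma 6.1 is one direction of that characterization, reproved for our model. Both papers study identical slots, where cryptography and advice make the optimal revenue attainable. Our impossibility allows both tools.

**Multiple Resources.** Diamandis et al. [DECA23] design multidimensional fee markets. Lavee et al. [LNPR25] quantify the throughput lost by merging resources into one gas measure, which is a factor $d$ in the worst case. Wadhwa et al. [WYZN26] study fake transactions when execution is uncertain. These papers do not impose off-chain influence proofness.

**False-Name Bids.** The link between fake bids and complementarities in VCG auctions is classical [AM02, YSM04], and the first attack in Section 3.2 is of this kind. Iwasaki et al. [I+10] bound the worst-case efficiency of deterministic false-name-proof combinatorial auctions for $m$ items by $2/(m+1)$, under mild conditions. Their setting is prior-free and has one copy of each item. Ours allows randomization, any capacity, and advice tailored to the market and the prior. Pan et al. [PMSM24] characterize Sybil-proof single-item auctions. Ganesh and Zhang [GZ25] find that matroids are the limit of credibility for the deferred-revelation auction.

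**Broader Literatures.** Restricting VCG to a partition of the items goes back to Holzman et al. [HKMT04]. The weights that a random permutation places on its cycles are those of the Hart–Mas-Colell potential [HM89, Cas14]. The penalized minimization in Lemma 6.5 is in the spirit of principal partitions [Fuj09].

## 2 Preliminaries

Values are drawn i.i.d. from a prior $F$ with finite mean and a positive continuous density on an interval $(0,\bar v)$, where $\bar v\le\infty$. The *virtual value* is
$$\varphi(v)=v-\frac{1-F(v)}{F'(v)}.$$
It satisfies $\mathbb E[\varphi(v)]=0$ and $\mathbb E|\varphi(v)|\le2\mathbb E[v]$. We apply functions such as $\varphi$ to vectors coordinatewise.

The prior is *regular* if $\varphi$ is nondecreasing, and a root of $\varphi$ is then a *monopoly reserve*. We call a regular prior *unbounded* if $\varphi$ is strictly increasing and tends to infinity. The exponential prior, with $\varphi(v)=v-1$, is an example.

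**Theorem 2.1 ([Mye81]).**

1. *Consider a Bayes-Nash equilibrium (BNE) of any mechanism in which every user with value $0$ has nonnegative expected utility. Let $X_i(v)$ be the probability that user $i$ is served. The expected total payment is at most $\mathbb E[\sum_i\varphi(v_i)X_i(v)]$, with equality if those utilities are zero.*
2. *A direct mechanism in which value $0$ always gets utility $0$ is dominant-strategy truthful if and only if each $X_i$ is nondecreasing in $v_i$ and user $i$ pays $v_iX_i(v)-\int_0^{v_i}X_i(z,v_{-i})\,dz$ in expectation.*

A set function $f$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. Equivalently, $f(S+i)+f(S+j)\ge f(S+i+j)+f(S)$ for all $S$ and distinct $i,j\notin S$. We write $f(W\mid Z)=f(W\cup Z)-f(Z)$.

## 3 Model of Multi-Resource Transaction Fee Mechanisms

### 3.1 Formal Model

Let $\mathcal T$ be the set of nonempty subsets of $[d]$, called *footprints*. A collection of transactions is *feasible* if each resource lies in at most $k$ of their footprints. A *market* is a finite set $N$ of users, where user $i$ has one transaction with footprint $t_i$. The miner knows the market and the prior. The benchmark is Myerson's optimal revenue,
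$$\mathsf{OPT}(N,F)=\mathbb E\Big[\max_{S\subseteq N\text{ feasible}}\ \sum_{i\in S}\varphi(v_i)\Big].$$

A *bid* consists of a footprint and a nonnegative amount. A bid from user $i$ carries either his transaction, in which case its footprint must contain $t_i$, or a worthless *dummy* with any footprint. He gains $v_i$ if some bid carrying his transaction is included, and he pays the fees of all his bids.

**Definition 3.1 (following [GTW24]).** A TFM has three layers.

1. The *block-building process* $\mathcal B$ receives an advice from the miner and a finite list of bids. It outputs, possibly at random, a feasible set of included bids, a fee for each bid, and a reward for the miner.
2. In the *on-chain game*, each user submits zero or more bids. The miner chooses the advice, may censor and fabricate bids, and passes the result to $\mathcal B$. In the *miner-gatekeeper* model she cannot see the amounts. We allow her to see the footprints.
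3. In the *off-chain game*, the miner first commits to a mechanism. It collects messages, dictates the on-chain play of the miner and the participants, and makes transfers of either sign. A user may send several messages. He may also abstain and bid on-chain, unseen by the mechanism.

We make three standing assumptions on $\mathcal B$.

- Fees are nonnegative.
- The *burn*, meaning total fees minus the miner's reward, is nonnegative and has finite expectation. A fixed block reward is left out of the accounting.
- $\mathcal B$ is anonymous: it sees only footprints and amounts. The order of the list, which the miner controls, matters only when amounts are tied.

### 3.2 Example: Two Resources

Let $d=2$ and $k=1$, with exponential values, so that the monopoly reserve is $1$.

First suppose $\mathcal B$ runs Myerson's auction. One user has footprint $\{1,2\}$ and bids $11$. Another has footprint $\{1\}$ and value $5$, so he loses if he is truthful. Suppose he instead bids $12$ and adds a dummy bid of $12$ on $\{2\}$. Given the other, each of his bids would win at any amount above the reserve. He therefore wins and pays $2$ in total.

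Next suppose the miner's advice selects one of two formats: a single second-price auction among all bids, or a separate one for each resource, excluding footprint $\{1,2\}$. Either format resists dummies. However, in a market with all three footprints, the miner earns strictly more by collecting values off-chain and then choosing the format with the larger virtual welfare.

## 4 Simplicity Definitions

Fix a market and a prior. In the *truthful profile with advice $a$*, each user submits the single bid $(t_i,v_i)$. The miner submits $a$, censors nothing and fabricates nothing.

**Definition 4.1 (On-Chain Simplicity [GTW24]).** The profile is *on-chain user simple* if, for every user, value, and set of bids from the others, the single truthful bid gives nonnegative expected utility and is at least as good as any other set of bids. It is *on-chain miner simple* if no on-chain deviation raises the miner's expected revenue. It is *on-chain simple* if both hold.

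**Definition 4.2 (Off-Chain Influence Proofness [GTW24]).** The profile is *off-chain influence proof* if it is a BNE for the users, and no user BNE of any off-chain mechanism gives the miner more expected revenue.

Our impossibility needs only two of these three properties.

**Definition 4.3.** A process $\mathcal B$ is *admissible for $F$* if, for every market, there is an advice whose truthful profile is on-chain user simple and off-chain influence proof.

The process may be tailored to $F$, and the advice may depend on both $F$ and the market. The process itself must be the same in all markets.

## 5 Evaluating the Cycle Auction

**Definition 5.1 (Cycle Auction).** Let $\varepsilon=1/3$ if $d=2$, and $\varepsilon=1/\ln d$ if $d\ge3$. Bids are submitted in the miner-gatekeeper model, and the advice is a reserve price.

- Draw a partition $\Pi$ of $[d]$, using randomness outside the miner's control. With probability $\varepsilon$, it has a single part. Otherwise, its parts are the cycles of a uniformly random permutation of $[d]$.
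- A bid is *eligible* for a part if its footprint is contained in that part. Discard bids that are eligible for no part.
- In each part, include the $k$ highest eligible bids that meet the reserve, or all of them if there are fewer. Each pays the larger of the reserve and the $(k+1)$th highest eligible bid, where missing bids count as $0$.
- Give all fees to the miner.

Every resource lies in exactly one part, so the block is feasible.

**Theorem 5.2.** *For every market and regular prior, the truthful profile of the cycle auction with the monopoly reserve is on-chain simple and off-chain influence proof. The same holds for each fixed $\Pi$, so the partition may be published before bidding.*

*Proof.* We follow the analysis of the $(k+1)$th-price auction in [GTW24].

For user simplicity, fix $\Pi$ and the other users' bids. If $t_i$ lies in no part, user $i$ cannot be served, and his truthful utility of $0$ is optimal. Otherwise, let $\theta$ be the larger of the reserve and the $k$th highest eligible bid of the others in his part. Truthful bidding gives $(v_i-\theta)^+$. Any included bid carrying his transaction is in the same part and pays at least $\theta$, whatever else he submits. So no deviation helps.

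Let $M_\Pi(v)$ be the sum, over parts, of the (up to) $k$ largest positive virtual values of eligible users. By Theorem 2.1, the truthful profile earns $\mathbb E[M_\Pi(v)]$. Under any strategies, each part serves at most $k$ users, all of them eligible. Hence virtual welfare never exceeds $M_\Pi(v)$.

In an off-chain BNE, a user can secure utility $0$ by submitting nothing. Theorem 2.1 therefore bounds the miner's revenue by $\mathbb E[M_\Pi(v)]$, which gives off-chain influence proofness.

Finally, an on-chain deviation by the miner is independent of the values. It therefore induces a truthful mechanism for users who submit one bid each, and the same bound applies. ∎

To bound the revenue, we count how many members of a set $S$ the partition can hold:
$$\operatorname{rk}_\Pi(S)=\sum_{A\in\Pi}\min\big(k,\ |\{i\in S:t_i\subseteq A\}|\big).$$

**Lemma 5.3.** *Let $S$ be nonempty and feasible, and let $\nu=|S|/k$. If $\Pi$ consists of the cycles of a uniformly random permutation, then*
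$$\mathbb E[\operatorname{rk}_\Pi(S)]\ge|S|\cdot\frac{\ln(1+\nu/2)}{d}.$$

*Proof.* A nonempty set $A\subseteq[d]$ is a cycle with probability
$$\frac{(|A|-1)!\,(d-|A|)!}{d!}=\int_0^1\delta^{|A|}(1-\delta)^{d-|A|}\,\frac{d\delta}{\delta}.$$
Let $A_\delta$ contain each resource independently with probability $\delta$. Let $I_i$ be the indicator of $t_i\subseteq A_\delta$, and let $Y=\sum_{i\in S}I_i$. Then
$$\mathbb E[\operatorname{rk}_\Pi(S)]=\int_0^1\mathbb E[\min(k,Y)]\,\frac{d\delta}{\delta}.\tag{1}$$

Since $S$ is feasible, its average footprint size is at most $kd/|S|=d/\nu$. By Jensen's inequality, $\mu:=\mathbb E[Y]/k\ge\nu\delta^{d/\nu}$.

Next, expand each $I_i$ in the orthonormal Fourier basis of the product distribution of $A_\delta$. The coefficient $\hat I_i(B)$ vanishes unless $B\subseteq t_i$. For nonempty $B$, feasibility allows at most $k$ such $i$. By Cauchy–Schwarz,
$$\operatorname{Var}Y=\sum_{B\neq\emptyset}\Big(\sum_i\hat I_i(B)\Big)^2\le k\sum_i\operatorname{Var}I_i\le k\,\mathbb E[Y].$$
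A second application of Cauchy–Schwarz gives
$$\mathbb E[\min(k,Y)]\ge k\,\mathbb E\Big[\frac{Y}{k+Y}\Big]\ge\frac{k\,\mathbb E[Y]^2}{\mathbb E[Y(k+Y)]}\ge\frac{k\mu}{2+\mu}.$$
Substituting $y=\delta^{d/\nu}$ in (1), we obtain
$$\mathbb E[\operatorname{rk}_\Pi(S)]\ge\frac{k\nu}{d}\int_0^1\frac{\nu\,dy}{2+\nu y}=\frac{|S|}{d}\ln(1+\nu/2).\qquad∎$$

**Theorem 5.4.** *For every $k$, market and regular prior, the cycle auction with the monopoly reserve earns at least $\gamma_d\cdot\mathsf{OPT}$. Here $\gamma_2=2/3$, and $\gamma_d=(\ln d-\ln\ln d-1)/d$ for $d\ge3$.*

*Proof.* We first show that $\mathbb E[\operatorname{rk}_\Pi(S)]\ge\gamma_d|S|$ for every nonempty feasible $S$.

Let $d\ge3$ and $\ell=\ln d$. By Lemma 5.3,
$$\frac{d\cdot\mathbb E[\operatorname{rk}_\Pi(S)]}{|S|}\ge(1-\varepsilon)\ln(1+\nu/2)+\varepsilon d\min(1,1/\nu).$$
If $\nu\le1$, the right side is at least $d/\ell\ge\ell$. If $\nu\ge1$, the inequality $\ln\nu+c/\nu\ge\ln c+1$ shows that it is at least
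$$(1-\varepsilon)\Big(\ln\frac\nu2+\frac{\varepsilon d}{\nu}\Big)\ge(1-\varepsilon)\ln(\varepsilon d)\ge\ell-\ln\ell-1.$$

Let $d=2$, so that $\Pi$ has one part with probability $2/3$. Suppose $S$ has $n_1,n_2,n_{12}$ members with the three footprints. Then
$$\mathbb E[\operatorname{rk}_\Pi(S)]=\tfrac23\min(k,|S|)+\tfrac13(n_1+n_2).$$
This is at least $\frac23|S|$ when $|S|\le k$. When $|S|>k$, the same bound follows from $2k\ge n_1+n_2+2n_{12}$.

Now fix the values. Let $O$ be a feasible set of maximum virtual welfare, and let $O_\tau=\{i\in O:\varphi(v_i)>\tau\}$. Then $M_\Pi(v)\ge\int_0^\infty\operatorname{rk}_\Pi(O_\tau)\,d\tau$. Each $O_\tau$ is feasible, so
$$\mathbb E_\Pi[M_\Pi(v)]\ge\gamma_d\int_0^\infty|O_\tau|\,d\tau=\gamma_d\sum_{i\in O}\varphi(v_i).$$
Taking the expectation over $v$ completes the proof. ∎

## 6 Impossibility Results

We now show that the cycle auction is optimal for $d=2$ and asymptotically optimal as $d$ grows. Nothing in this section depends on the cryptographic model.

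### 6.1 Off-Chain Influence Proofness Implies Optimizing over the Range

Fix $\mathcal B$ and a market $N$. An *option* consists of an advice, a list of bids, and an assignment of some users to distinct bids that have their footprints. We record it as a pair $(x,\beta)$. Here $x_i$ is the probability that the bid assigned to $i$ is included, or $0$ if he is unassigned, and $\beta$ is the expected burn. Setting a coordinate of $x$ to zero gives another option.

For $w\in\mathbb R^N$, define
$$U(w)=\sup_{(x,\beta)}(w\cdot x-\beta),\qquad h(w)=\sup_{(x,\beta)}w\cdot x.$$
Both functions are finite, convex and Lipschitz. The function $h$ is positively homogeneous and is unchanged when a negative coordinate is replaced by $0$. Since every $\beta$ is finite and nonnegative,
$$U(\lambda w)/\lambda\to h(w)\quad\text{as }\lambda\to\infty.\tag{2}$$

**Lemma 6.1 (adapted from [GTW25]).** *Let $F$ be unbounded, and suppose a truthful profile is on-chain user simple and off-chain influence proof. Let $X(v)$ be its allocation and $\beta(v)$ its expected burn. For almost every $v$, the option $(X(v),\beta(v))$ attains $U(\varphi(v))$. In particular, $X(v)$ is a subgradient of $U$ at $\varphi(v)$.*

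*Proof.* A user with value $0$ has utility $0$, because fees and truthful utilities are both nonnegative. By Theorem 2.1, the miner earns $\mathbb E[\varphi(v)\cdot X(v)-\beta(v)]$. The integrand is at most $U(\varphi(v))$. It therefore suffices to show that she can approach $\mathbb E[U(\varphi(v))]$ off-chain.

Take a dense sequence of options, and let $U_m$ be the maximum over the first $m$ of them. The miner asks every user for his footprint and value, and proceeds as follows.

- If the multiset of reported footprints differs from that of $N$, she censors everyone and charges nothing.
- Otherwise, she selects the first option attaining $U_m(\varphi(v))$. Assigned users submit their assigned bids, she fabricates the remaining bids of the option, and she censors all others.
- She refunds the users' expected on-chain fees and charges the payments of Theorem 2.1(2).

Each user's allocation is nondecreasing in his report, so misreporting a value does not help. Abstaining, sending extra messages or changing footprint gives him nothing. Truthful reporting is thus a BNE, with revenue $\mathbb E[U_m(\varphi(v))]$. By dominated convergence, this tends to $\mathbb E[U(\varphi(v))]$. ∎

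### 6.2 Admissibility Implies a Submodular Rank

Define the *rank* of $S\subseteq N$ by $\rho(S)=h(\mathbf 1_S)$. This is the supremum, over options, of the expected number of users of $S$ who are served. It depends only on the footprints in $S$.

A dummy bid has a cost, which a randomized mechanism might use to deter it. We choose a prior under which a slightly lower virtual value costs far less money.

**Lemma 6.2.** *There is an unbounded regular prior $F^*$ whose virtual value is a locally Lipschitz bijection from $(0,\infty)$ to $\mathbb R$, with the following properties as $L\to\infty$.*

1. *There are scales $\lambda_L\to\infty$ such that $\psi_L(w):=\varphi^{-1}(\lambda_Lw)$ satisfies $\psi_L(a)/\psi_L(b)\to0$ whenever $a<b$ and $0<b<3$.*
2. *There are prices $p_L$ and integers $m_L$ such that $m_L\Pr[v\ge p_L]\to\infty$ and $m_L\,\mathbb E[(v-p_L)^+]/p_L\to0$.*

Its virtual value alternates between logarithmic and linear growth. The construction is in Appendix A.1.

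**Lemma 6.3.** *If $\mathcal B$ is admissible for $F^*$, then $\rho$ is submodular.*

The idea is to let one user stay silent. Any other user can impersonate him with a dummy, so the mechanism must give each of them what impersonation would give. It must do so for all of them at once, which leaves no room for complementarities.

*Proof.* Fix a market $N=S+i+j$ and the advice that admissibility provides for it.

Call $w\in\mathbb R^N$ *good* if its coordinates are distinct, $h$ is differentiable at $w$, and for every $L$ the vector $X(\psi_L(w))$ is a subgradient of $U$ at $\lambda_Lw$. By Lemma 6.1, almost every $w$ is good. For good $w$ and any $w'$,
$$U(\lambda_Lw')/\lambda_L\ge U(\lambda_Lw)/\lambda_L+(w'-w)\cdot X(\psi_L(w)).$$
By (2), every limit point of $X(\psi_L(w))$ is a subgradient of $h$ at $w$. Hence
$$X(\psi_L(w))\to\nabla h(w).\tag{3}$$

For $z\in(0,3)^{N-j}$, let $h_0(z)=h(z,0)$. For $e\in N-j$, let $z[e;a,b]\in\mathbb R^N$ be obtained from $z$ by replacing $z_e$ with $a$ and setting coordinate $j$ to $b$. Call $z$ *typical* if its coordinates are distinct, $h_0$ is differentiable at $z$, and $z[e;a,b]$ is good for every $e$ and almost every $(a,b)$. By Fubini's theorem, almost every $z$ is typical.

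*Step 1: impersonating $j$.* Fix a typical $z$. Let $y^L$ be the vector of inclusion probabilities when the users in $N-j$ bid $\psi_L(z)$ and $j$ submits nothing. Pass to a subsequence along which $y^L\to y$. Each $y^L$ comes from an option, so
$$z\cdot y\le h_0(z).\tag{4}$$

Consider a user $e\in N-j$ with value $\psi_L(z_e)$, and a good $w=z[e;a,b]$ with $a,b<z_e$. His truthful utility is at most $\psi_L(z_e)y^L_e$. He can instead bid $\psi_L(a)$ and add a dummy with footprint $t_j$ and amount $\psi_L(b)$.

By anonymity, the outcome is that of the truthful profile $\psi_L(w)$. Truthful utilities are nonnegative, so neither of his bids pays more than its amount in expectation. User simplicity gives
$$\psi_L(z_e)\,y^L_e\ge\psi_L(z_e)\,X_e(\psi_L(w))-\psi_L(a)-\psi_L(b).$$
Divide by $\psi_L(z_e)$, and apply (3) and Lemma 6.2(1):
$$y_e\ge\partial_eh(z[e;a,b])\quad\text{for almost all }a,b<z_e.\tag{5}$$

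*Step 2: there is no slack.* Take $b<0$ in (5), so that $h$ agrees with $h_0$, and let $a$ increase to $z_e$. By convexity and differentiability at $z$, we get $y_e\ge\partial_eh_0(z)$ for every $e$.

Homogeneity gives $z\cdot\nabla h_0(z)=h_0(z)$. All coordinates of $z$ are positive, so (4) forces $y=\nabla h_0(z)$. Applying (5) with $e=i$ now gives
$$\partial_ih(z[i;a,b])\le\partial_ih_0(z)\quad\text{for almost all }a,b<z_i.\tag{6}$$

*Step 3: integrating.* For $u\in(0,3)^S$, let $H_u(a,b)$ be the value of $h$ with weights $u$ on $S$, $a$ on $i$ and $b$ on $j$. For almost every $u$, inequality (6) holds for a countable dense set of values of $z_i$. Let $z_i$ decrease to $a$ through this set. We obtain $\partial_1H_u(a,b)\le\partial_1H_u(a,0)$ for almost all $0<b<a<3$.

Integrating in the first argument gives
$$H_u(a',b)-H_u(a,b)\le H_u(a',0)-H_u(a,0)\qquad(0\le b\le a\le a'<3)\tag{7}$$
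for almost all $u$ and $b$. By continuity, it holds for all of them. Exchanging the roles of $i$ and $j$ gives the mirror inequality.

Let $H=H_{\mathbf 1}$ and $D(\tau)=H(\tau,0)+H(0,\tau)$. For $\tau\in[0,1]$ and small $\eta>0$, convexity, (7) and its mirror give
$$
\begin{aligned}
H(\tau+\eta,\tau+\eta)-H(\tau,\tau)&\le\tfrac12\big[H(\tau+2\eta,\tau)+H(\tau,\tau+2\eta)\big]-H(\tau,\tau)\\
&\le\tfrac12\big[D(\tau+2\eta)-D(\tau)\big].
\end{aligned}
$$
So the right derivative of $H(\tau,\tau)$ is at most that of $D$. Integrating over $[0,1]$ yields $H(1,1)+H(0,0)\le H(1,0)+H(0,1)$. This is the inequality
$$\rho(S+i+j)+\rho(S)\le\rho(S+i)+\rho(S+j).\qquad∎$$

For deterministic processes, no special prior is needed. We prove the following in Appendix A.2.

**Lemma 6.4.** *If $\mathcal B$ is deterministic and admissible for some unbounded prior, then $\rho$ is the rank function of a matroid on every market. In particular, it is submodular.*

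### 6.3 Submodularity Implies Low Throughput

For $A\subseteq[d]$, let $\mathcal T_A$ be the set of footprints containing $A$, and write $\mathcal T_r=\mathcal T_{\{r\}}$. A *packing* is a nonempty set of pairwise disjoint footprints. Define
$$\alpha_d=\begin{cases}2/3&\text{if }2\le d<100,\\(\ln d+6)/d&\text{if }d\ge100.\end{cases}$$

**Lemma 6.5.** *Let $f$ be a monotone submodular function on the subsets of $\mathcal T$, with $f(\emptyset)=0$ and $f(\mathcal T_r)\le1$ for every resource $r$. Then some packing $P$ has $f(P)\le\alpha_d|P|$.*

For each $\delta\in(0,1)$, we will find a set $Z_\delta$ such that, conditioned on $Z_\delta$, requiring one more random resource shrinks $f$ by a factor $\delta$. A packing of wide footprints is then worth little more than $Z_\delta$. We will also see that $f(Z_\delta)$ is at most $1$ on average.

*Proof.* Let $\alpha=\min_Pf(P)/|P|$, where $P$ ranges over packings.

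Consider first the footprints $t=\{1\}$, $t'=\{2\}$ and $t''=\{1,2\}$. By submodularity and monotonicity,
$$2\ge f(\{t,t''\})+f(\{t',t''\})\ge f(\{t,t'\})+f(\{t''\})\ge3\alpha.$$
This settles $d<100$. Now let $d\ge100$, and assume $\alpha>1/d$, since otherwise we are done.

*Step 1: the sets $Z_\delta$.* For $\delta\in[0,1]$, let $Z_\delta\subseteq\mathcal T$ minimize
$$\Psi_\delta(Z)=\delta f(Z)+\frac1d\sum_rf(\mathcal T_r\mid Z),$$
and let $V(\delta)$ be the minimum. As a minimum of finitely many affine functions, $V$ has derivative $f(Z_\delta)$ at all but finitely many points. Also $V(0)\ge0$ and $V(1)\le\Psi_1(\emptyset)\le1$. Therefore
$$\int_0^1f(Z_\delta)\,d\delta\le1.\tag{8}$$

*Step 2: contraction.* Fix $\delta\in(0,1)$ and let $g=f(\cdot\mid Z_\delta)$, which is monotone and submodular. For any $W\subseteq\mathcal T$, the inequality $\Psi_\delta(Z_\delta\cup W)\ge\Psi_\delta(Z_\delta)$ and submodularity give
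$$\delta g(W)\ge\frac1d\sum_r\big[g(\mathcal T_r)+g(W)-g(\mathcal T_r\cup W)\big]\ge\frac1d\sum_rg(W\cap\mathcal T_r).$$

Take $W=\mathcal T_A$ with $A\ne[d]$. Each term with $r\in A$ equals $g(\mathcal T_A)$, which is at least $\delta g(\mathcal T_A)$. So the average of $g(\mathcal T_{A+r})$ over $r\notin A$ is at most $\delta g(\mathcal T_A)$.

Since $g(\mathcal T_r)\le1$, induction shows that a uniformly random $A$ of size $s$ satisfies
$$\mathbb E[g(\{A\})]\le\mathbb E[g(\mathcal T_A)]\le\delta^{s-1}.$$
Let $P$ be a uniformly random packing of $\lfloor d/s\rfloor$ footprints of size $s$. We have $\alpha|P|\le f(P)\le f(Z_\delta)+\sum_{A\in P}g(\{A\})$. Taking expectations,
$$f(Z_\delta)\ge(\alpha-\delta^{s-1})\lfloor d/s\rfloor.\tag{9}$$
This holds trivially for $s>d$ as well.

*Step 3: averaging over scales.* Let $\ell=\ln d$ and write $\delta=e^{-u}$. Choose $s=1+\lceil\ell/u\rceil$, so that $\delta^{s-1}\le1/d$ and $s\le2+\ell/u$. Then (9) gives
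$$f(Z_\delta)\ge(\alpha d-1)\Big(\frac{u}{\ell+2u}-\frac1d\Big).$$
The density $ue^{-u}$ has mean $2$, so Jensen's inequality gives $\int_0^\infty\frac{ue^{-u}}{\ell+2u}\,du\ge\frac1{\ell+4}$. Combining with (8),
$$1\ge(\alpha d-1)\Big(\frac1{\ell+4}-\frac1d\Big)\ge\frac{\alpha d-1}{\ell+5}.$$
The last step uses $d\ge(\ell+4)(\ell+5)$, which holds for $d\ge100$. Hence $\alpha d\le\ell+6$. ∎

We can now prove the impossibility. *Welfare* is the total value of the users served.

**Theorem 6.6.** *Let $d\ge2$ and $k\ge1$. Suppose that one of the following holds.*

1. *$F=F^*$, and $\mathcal B$ is any process, possibly randomized, that is admissible for $F$.*
2. *$F$ is exponential, and $\mathcal B$ is a deterministic process admissible for $F$, or a fixed lottery over finitely many such processes.*

*Then for every $\eta>0$, there is a market $N$ in which the expected welfare of every truthful profile is at most $(\alpha_d+\eta)\,\mathsf{OPT}(N,F)$. The same bound holds for the expected revenue of every on-chain user simple truthful profile.*

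*Proof.* For $W\subseteq\mathcal T$, let $N_m(W)$ be the market with $m$ users of each footprint in $W$. Define the normalized throughput
$$f(W)=\lim_{m\to\infty}\rho(N_m(W))/k.$$
The limit exists because the sequence is nondecreasing and at most $d$.

The function $f$ is monotone, and $f(\emptyset)=0$. Feasibility gives $f(\mathcal T_r)\le1$. By Lemma 6.3 or Lemma 6.4, $f$ is submodular. For a lottery, let $f$ be the weighted average of the components' functions, which has the same properties. Lemma 6.5 provides a packing $P$ with $f(P)\le\alpha_d|P|$.

Take $p_L$ and $m_L$ as in Lemma 6.2(2). For the exponential prior, $p_L=L^2$ and $m_L=\lceil Le^{L^2}\rceil$ have the same properties. Consider the market $N_{m_L}(P)$.

For every value profile and advice, at most $kf(P)$ users are served in expectation. Since $v\le p_L+(v-p_L)^+$, the expected welfare is at most
$$kf(P)\,p_L+|P|\,m_L\,\mathbb E[(v-p_L)^+]=(kf(P)+o(1))\,p_L.$$
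In a user simple profile, revenue is at most welfare.

On the other hand, the footprints in $P$ are disjoint. It is therefore feasible to sell at price $p_L$ to the first $k$ willing users of each footprint. As $m_L\Pr[v\ge p_L]\to\infty$, this gives $\mathsf{OPT}\ge(k|P|-o(1))\,p_L$. Taking $L$ large completes the proof. ∎

Theorem 1.1 follows from Theorems 5.2, 5.4 and 6.6(1).

**Remark 6.7.** By Theorem 5.2, the cycle auction is a lottery over deterministic admissible processes. Within that class, the bounds of Theorem 1.1 therefore hold even when values are known to be exponential.

## 7 Conclusion

With one resource and regular values, cryptography and a miner-set reserve deliver simplicity and off-chain influence proofness at no loss of revenue. With two resources, the best worst-case guarantee falls to $2/3$. With $d$ resources, it falls to $(1+o(1))\ln d/d$.

Our impossibility has three restrictions that suggest further work. For general randomized mechanisms it uses the prior $F^*$, and we do not know whether hidden randomness helps when values are exponential. The $\ln d/d$ bound uses wide footprints, so chains whose transactions touch few resources may do better. Finally, the incentive properties are exact, as in [GTW24], and it remains open how much revenue approximate versions recover.

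## A Omitted Proofs

### A.1 The Prior $F^*$ (Lemma 6.2)

We define a continuous function $\varphi$ in stages, and set
$$G(v)=1-F^*(v)=\exp\Big(-\int_0^v\frac{dz}{z-\varphi(z)}\Big).$$
Let $\varphi(v)=\ln v$ on $(0,1]$, and let $v_1=1$. Given $v_L$, stage $L$ has two pieces.

- Let $\lambda_L=Lv_L$ and $v_L'=v_Le^{3\lambda_L}$. On $[v_L,v_L']$, set $\varphi(v)=\varphi(v_L)+\ln(v/v_L)$.
- Let $\mu_L=v_L'-\varphi(v_L')$. Choose $p_L\ge\max(v_L',L^2\mu_L)$ so large that $16(L+1)p_L^2e^{-p_L/\mu_L}\le2^{-L}$, and let $v_{L+1}=2p_L$. On $[v_L',v_{L+1}]$, set $\varphi(v)=v-\mu_L$.

The function $\varphi$ is a strictly increasing, locally Lipschitz bijection onto $\mathbb R$. We have $v-\varphi(v)\ge1$ everywhere, and $\varphi(v)\ge0$ for $v\ge1$. Thus $G$ decreases from $1$ to $0$, and $F^*$ is a distribution with a positive continuous density and virtual value $\varphi$. Moreover, $1\le\mu_L\le v_L'$, and $vG(v)$ is nonincreasing for $v\ge1$.

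*Property 1.* Let $0<b<3$ and $L>1/b$. Then $0\le\varphi(v_L)\le v_L<\lambda_Lb<3\lambda_L$, so $\psi_L(b)$ lies in the logarithmic piece of stage $L$. Explicitly, $\psi_L(b)=v_Le^{\lambda_Lb-\varphi(v_L)}$. For $0<a<b$ and large $L$, it follows that
$$\psi_L(a)/\psi_L(b)=e^{-\lambda_L(b-a)}\to0.$$
The case $a\le0$ follows by monotonicity.

*Property 2.* On the logarithmic piece, $G(v)\le v_LG(v_L)/v$. On the linear piece, $G$ decays exponentially at rate $1/\mu_L$. Hence
$$\int_{v_L}^{v_{L+1}}G\le3\lambda_Lv_LG(v_L)+\mu_LG(v_L')\le(3\lambda_L+1)v_LG(v_L)\le4Lv_L^2G(v_L).$$
Apply this to stage $L+1$, using $G(v_{L+1})=e^{-p_L/\mu_L}G(p_L)$. By the choice of $p_L$, the integral over that stage is at most $2^{-L}G(p_L)$. Therefore
$$\mathbb E[(v-p_L)^+]=\int_{p_L}^\infty G\le\mu_LG(p_L)+\sum_{M\ge L}2^{-M}G(p_M)\le2\mu_LG(p_L).$$
In particular, $F^*$ has finite mean.

Let $m_L=\lceil L/G(p_L)\rceil$. Then $L\le m_LG(p_L)\le L+1$, and
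$$m_L\,\mathbb E[(v-p_L)^+]/p_L\le2(L+1)/L^2\to0.\qquad∎$$

### A.2 Deterministic Processes (Lemma 6.4)

Since $\mathcal B$ is deterministic, every option has $x=\mathbf 1_T$ for some set $T$. Call these sets *independent*. They are closed under taking subsets, and $\rho(S)$ is the size of a largest independent subset of $S$.

*A minimal violation.* Suppose the exchange axiom fails. Choose independent sets $I$ and $J$ with $|I|<|J|$, such that no element of $J\setminus I$ extends $I$, and with $|I\setminus J|$ as small as possible. Then $I\not\subseteq J$. Pick $q\in I\setminus J$ and let $S=I-q$.

By minimality, $S$ can be extended by some $i\in J$, and then $S+i$ by some $j\in J$. So $S+q$ and $S+i+j$ are independent, while $S+q+i$ and $S+q+j$ are not.

*Prices.* Consider the market $N=S+q+i+j$ with its advice. Let $c(T)$ be the infimum of the burns of the options with $x=\mathbf 1_T$, or $\infty$ if there are none. Then $c$ is nonnegative and monotone. Let $C$ be its largest finite value.

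Write $w=\varphi(v)$ and $w(T)=\sum_{e\in T}w_e$, and define
$$\theta_e=\max_{T\not\ni e}\big[w(T)-c(T)\big]-\max_{T\not\ni e}\big[w(T)-c(T+e)\big]\ \ge0.$$
By Lemma 6.1 and Theorem 2.1(2), the following holds for almost every bid profile. User $e$ is included exactly when $w_e>\theta_e$. He pays $\varphi^{-1}(\theta_e)$ if he is included, and nothing otherwise.

*A profile that cannot be served.* Choose distinct values for the users in $N-j$ such that
$$v_i>2\varphi^{-1}(C),\qquad w_q>w_i+C,\qquad w_e>w_q\ \text{ for all }e\in S.$$
These conditions define a nonempty open set, on which all the virtual values are positive. By Fubini's theorem, we may choose the values so that the description of prices remains valid for almost every change of any one bid together with almost every bid of $j$. We pick the deviations below from these full-measure sets. Let $j$ submit nothing.

- A user $e\in S+q$ can bid slightly above his value and add a dummy with footprint $t_j$ and negative virtual value. The dummy pays nothing. Since $S+q$ is independent, $\theta_e\le w_i+C<w_e$. His utility is positive.
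- User $i$ can raise his bid and add a dummy with footprint $t_j$, giving both virtual values above $w_q$. An independent set avoiding $i$ misses some element of $S+q+j$, so its weight is at most $w(S+j)$. Since $S+i+j$ is independent, $\theta_i\le C$. Symmetrically, $\theta_j\le C$. He is included and pays at most $2\varphi^{-1}(C)<v_i$, so his utility is positive.

By user simplicity, every user in $S+q+i$ has positive utility when all of them bid truthfully and $j$ is silent. Fees are nonnegative, so all of them are included. Then $S+q+i$ is independent, a contradiction. ∎
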